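# Inertial SMART: The Best Worst-Case Exponent under Safeguarded Momentum Is 4/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much momentum can speed up the SMART iteration for minimizing $KL(Ax,b)$ over the non-negative orthant. We consider all methods that alternate a possibly shortened SMART step with an extrapolation obeying a componentwise Bregman safeguard, and that treat identical columns alike. Their coefficients may depend on the data arbitrarily. The class contains F-SMART 2 with non-increasing parameters, which was proposed as a candidate for the rate $O(k^{-2})$. For each horizon $\kappa$ we construct one normalized system of polynomial size, with a unique sparse solution, on which all these methods have error $\Omega(\kappa^{-4/3})$ when started at the uniform point. A member of the class, tuned to the horizon, attains this rate on every normalized system, up to a factor polylogarithmic in $\kappa$, the dimension and the initial objective value. We also prove a weaker barrier without the safeguard, and show that F-SMART 1 with its standard parameters has unbounded worst-case error.

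**Key words:** multiplicative algebraic reconstruction, momentum, lower bounds, Kullback-Leibler regression, sparse non-negative solutions

## 1 Introduction

**Overview.** Let $A\in\mathbb R^{m\times n}_+$ have unit column sums and no zero row, and let $b>0$. The *Simultaneous Multiplicative Algebraic Reconstruction Technique (SMART)* [4] solves

$$f^*=\min_{x\ge0}f(x),\qquad f(x)=KL(Ax,b),\tag{1}$$

by iterating the map

$$S(y)=y\,e^{-\nabla f(y)},\qquad \nabla f(y)=A^\top\log(Ay/b).\tag{2}$$

We call an instance *standard* if $\|b\|_1=1$ and $x^0=n^{-1}\mathbb 1$. Petra, Schnörr, Becker and Lenzen [13] proved an error bound which, on standard instances, is of order $(1+\log n)/k$ regardless of the conditioning of $A$. They conjectured that the rate $O(k^{-2})$ is attainable and proposed two candidates, F-SMART 1 and F-SMART 2, modelled on [16] and [3].

Later work established the following.

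1. The $O(k^{-1})$ rate extends to all relatively smooth convex functions [2, 9].
2. In that generality it is optimal [5]. For deterministic methods in high dimension this remains true for the entropy kernel, up to a logarithm [1]. The hard functions of these papers are not of the form (1).
3. Accelerated Bregman methods attain $O(k^{-2})$ if certain gains or distortion factors stay bounded during the run [7, 15, 17]. For (1), the rate could not be certified numerically in [14].

These results do not tell how fast momentum versions of SMART are on problem (1).

**Contribution and Organization.** Section 2 defines a class of safeguarded inertial methods containing F-SMART 2 and proves the lower bound $\Omega(\kappa^{-4/3})$ for it (Theorem 1). Without the safeguard, a bound that holds at all gradient evaluation points has exponent at most $8/5$ (Theorem 2). Section 3 shows that $4/3$ is attained in the safeguarded class, up to logarithms (Theorem 3). Section 4 treats F-SMART 1.

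The lower bounds concern guarantees that are uniform over instances, like the one in [13]. The hard instance depends on the horizon, so asymptotic rates with instance-dependent constants are not excluded.

Our hard system is a chain, in the tradition of Nesterov's quadratic example [12] and the chain of saddle points in [6]. The energy argument for Bregman extrapolation comes from [11, 18]. That momentum escapes an instability of strength $\gamma$ in about $\gamma^{-1/2}$ steps is known from [8]. The new ingredient is a cubic energy loss incurred by every growing coordinate. Ma and Zhang [10] obtain a fractional exponent for the Euclidean heavy-ball method from an instance adapted to the parameter schedule. Here a single instance defeats all parameter choices.

**Notation.** Products, quotients, functions and inequalities of vectors are taken componentwise. We write $s_+=\max\{s,0\}$ and $\|\cdot\|=\|\cdot\|_2$. For scalars, $KL(s,t)=s\log(s/t)-s+t$, and for vectors we sum over the components. The symbols $\lesssim$ and $\asymp$ hide absolute constants. The elementary facts (A.1)–(A.3) are collected in the Appendix.

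## 2 Inertial SMART

### 2.1 Motivation: The F-SMART 2 Iteration

On the orthant, with the Euclidean projection, F-SMART 2 [13, Eq. (30)] starts from $y^0=x^0$ and sets

$$x^k=S(y^{k-1}),\quad v^k=\Big(x^{k-1}+\frac{x^k-x^{k-1}}{\theta_k}\Big)_+,\quad y^k=(1-\theta_{k+1})x^k+\theta_{k+1}v^k,$$

where $\theta_k\in(0,1]$. With $\beta_k=\theta_{k+1}(\theta_k^{-1}-1)$, eliminating $v^k$ gives

$$y^k=\max\{x^k+\beta_k(x^k-x^{k-1}),\ (1-\theta_{k+1})x^k\}.\tag{3}$$

The effective extrapolation coefficient therefore varies between coordinates. We allow such variation in general.

### 2.2 A Class of Momentum Methods

**Definition 1.** Positive sequences $(x^k),(y^k)$ with $x^{-1}=x^0$ form an *inertial run* if, for all $k\ge0$ and all $j$:

(a) $y^k_j=x^k_j+\beta^k_j(x^k_j-x^{k-1}_j)$ with $0\le\beta_j^k\le\max\{1,x_j^k/x_j^{k-1}\}$;

(b) $x_j^{k+1}$ lies in the closed interval with endpoints $x^k_j$ and $S(y^k)_j$.

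The run is *safeguarded* if moreover

(c) $\beta^k_j\le1$ and $KL(x^k_j,y^k_j)\le KL(x_j^{k-1},x^k_j)$.

A *(safeguarded) inertial method* is any rule that assigns such a run to each standard instance and horizon $\kappa$, and keeps coordinates with identical columns equal.

A method may inspect $A$, $b$ and even the solution. Condition (a) covers linear extrapolation, extrapolation of $\log x$, and restarts. Condition (b) covers full SMART steps as well as their projections onto boxes around $x^k$. Condition (c) is a componentwise form of the tests in [11, 18].

For an inertial run, put $g^k=\nabla f(y^k)$, $\nu^k=\log(S(y^k)/x^{k+1})$ and

$$K_k=KL(x^{k-1},x^k),\qquad E_k=f(x^k)-f^*+K_k,\qquad D_k=\langle\nu^k,x^{k+1}-x^k\rangle .$$

By (b), every summand of $D_k$ is non-negative. The next lemma is the usual three-point estimate.

**Lemma 1.** *For every inertial run and every $u\ge0$,*

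$$\begin{aligned}f(x^{k+1})-f(u)+KL(Au,Ay^k)&\le\langle g^k,x^{k+1}-u\rangle+KL(x^{k+1},y^k)\\&=KL(u,y^k)-KL(u,x^{k+1})-\langle\nu^k,x^{k+1}-u\rangle.\end{aligned}\tag{4}$$

*In particular,*

$$E_{k+1}\le E_k-D_k-\big(K_k-KL(x^k,y^k)\big).\tag{5}$$

*Proof.* Expand $f(x^{k+1})$ and $f(u)$ at $y^k$ by (A.2), subtract, and apply (A.3). The equality follows from $g^k=\log(y^k/x^{k+1})-\nu^k$. For (5), take $u=x^k$. □

In the Euclidean setting, the analogue of the last term of (5) vanishes for $\beta=1$. For the entropy, a growing coordinate loses energy even then.

**Lemma 2.** *Every safeguarded run satisfies*

$$\sum_{k\ge1}\sum_j\Big((x_j^k)^{1/3}-(x_j^{k-1})^{1/3}\Big)_+^3\le6f(x^0).$$

*Proof.* Let $0<s<t$, $d=1-s/t$ and $y\in[t,2t-s]$. Then

$$KL(s,t)=t\sum_{l\ge2}\frac{d^l}{l(l-1)},\qquad KL(t,y)\le t\big(d-\log(1+d)\big)\le\frac{td^2}2 .$$

Since $t^{1/3}-s^{1/3}\le t^{1/3}d$, we obtain

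$$KL(s,t)-KL(t,y)\ge td^3/6\ge(t^{1/3}-s^{1/3})^3/6.\tag{6}$$

In (5), apply (6) to the increasing coordinates and (c) to the others. Then sum over $k$. □

**Proposition 1.** *F-SMART 2 with any non-increasing sequence $\theta_k\in(0,1]$ is a safeguarded inertial method.*

*Proof.* Identical columns are treated alike, and (b) is clear. Monotonicity gives $0\le\beta_k\le1-\theta_{k+1}$, so (3) yields (a) with $\beta_j^k\le1$. Increasing coordinates satisfy (c) by (6).

Now let $\omega=x_j^k/x_j^{k-1}<1$. Then

$$y_j^k/x_j^k=\max\{1-\beta_k(1-\omega)/\omega,\ 1-\theta_{k+1}\}\ge\omega,$$

because either $\omega\le1-\theta_{k+1}$ or $\beta_k\le\omega$. Hence $KL(x_j^k,y_j^k)\le KL(x_j^k,\omega x^k_j)=\omega KL(x_j^{k-1},x_j^k)$. □

### 2.3 A Hard System

Fix an integer $N\ge7$. For the *sites* $|j|<2N$ put $a_j=\min\{1,2-|j|/N\}$. The unknowns are $p_j$ for $|j|<2N$ and $q_j$ for $-2N<j<2N-1$. With the convention $q_{-2N}=q_{2N-1}=0$, the *chain* is the system

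$$\tfrac12(p_j+q_{j-1})=\tfrac12a_j^2,\qquad\tfrac12(p_j+q_j)=\tfrac12a_j^2,\qquad|j|<2N.\tag{7}$$

These are the row and column sums of an image supported on a staircase. Every column of $A$ has two entries $1/2$. Subtracting the equations gives $q_{j-1}=q_j$, so the only solution is $q=0$, $p_j=a_j^2$.

Let $\varepsilon=1/(5N^3)$. We start at

$$p_j^0=\varepsilon,\qquad q^0_j=a_j^2-\varepsilon\quad(j<2N-2),\qquad q^0_{2N-2}=5N^{-2}-2\varepsilon .$$

These numbers are positive integer multiples of $\varepsilon$, and $\|x^0\|_1=\|b\|_1=\sum_j a_j^2\le4N$.

To obtain a standard instance $\mathcal I_N$, replace the column of each $q_j$ by $q_j^0/\varepsilon$ copies, and divide $b$ and $x$ by $\|b\|_1$. Then $m<8N$ and $n\le20N^4$. The non-negative solution is still unique and has $4N-1$ nonzero entries.

Apply an inertial method to $\mathcal I_N$, add up the copies, and undo the scaling. Since the copies stay equal and Definition 1 is homogeneous, the result is an inertial run on the chain, safeguarded if the method is. Objective values are multiplied by $\|b\|_1\le4N$. It thus suffices to study runs on the chain.

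**Lemma 3.** *On the chain, $f(x^0)\le32/N$. Moreover, $f(x)>1/(100N)$ for every $x\ge0$ with $p_0\le1/2$.*

The computation is deferred to the Appendix.

### 2.4 Lower Bounds

By Lemma 3, the central variable $p_0$ has to grow. We show that growth can only spread inwards from the two ends, one site after another.

Write $x^k=(p^k,q^k)$ and $y^k=(\hat p^k,\hat q^k)$. For $0\le r\le N$ let

$$P_r^k=\max\{p_j^i,\hat p_j^i:|j|\le r,\ i\le k\},\qquad T_r=\inf\{k:P_r^k>e\varepsilon\}.$$

Then $1\le T_N\le\dots\le T_0\le\infty$. For $1\le r\le N$ let

$$G_r^k=\max_{|j|<r}\Big(-\frac{\partial f}{\partial p_j}(y^k)\Big)_+ .$$

**Lemma 4.** *Let $N^3\ge300\kappa^2$, and consider an inertial run on the chain with $T_0\le\kappa$. For $1\le r\le N$ put $\tau_r=T_{r-1}-T_r$. Then $\tau_r\ge1$, and there is an $i\in[T_r,T_{r-1})$ with*

$$G_r^i>\frac1{4\tau_r^2}\qquad\text{and}\qquad P_r^i>\frac1{32\tau_r^2}.$$

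*Proof.* We first show

$$P_r^k\le1/8\quad\Longrightarrow\quad G_r^k\le8P_r^k.\tag{8}$$

Put $\xi=P_r^k\ge\varepsilon$, and note that $a_j=1$ for $|j|\le r$. We claim that $q_j^i\in[1-2\xi,1]$ and $\hat q_j^i\ge1-4\xi$ for $-r\le j<r$ and $i\le k$.

Initially $q_j^{-1}=q_j^0=1-\varepsilon$. If $q_j^{i-1},q_j^i\in[1-2\xi,1]$ with $i\le k$, then (a) gives $\hat q_j^i\ge1-4\xi\ge1/2$. The corresponding component of $S(y^i)$ is

$$\frac{\hat q_j^i}{\sqrt{(\hat q_j^i+\hat p_j^i)(\hat q_j^i+\hat p_{j+1}^i)}}\in[1-2\xi,1].$$

By (b), $q_j^{i+1}$ lies in the same interval, which proves the claim. For $|j|<r$ we conclude

$$-\frac{\partial f}{\partial p_j}(y^k)=-\tfrac12\log(\hat p_j^k+\hat q^k_{j-1})-\tfrac12\log(\hat p^k_j+\hat q^k_j)\le-\log(1-4\xi)\le8\xi,$$

which is (8).

Next fix $|j|<r$ and put $u_i=(\log(p_j^i/p_j^{i-1}))_+$, so that $u_0=0$. Condition (a) gives $\hat p_j^i\le p_j^ie^{u_i}$, and (b) then gives $u_{i+1}\le u_i+G_r^i$. Summing twice,

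$$\log\frac{P^k_{r-1}}\varepsilon\le\sum_{i<k}(k-i+1)G_r^i\le2\sum_{i<k}(k-i)G_r^i .$$

Take $k=T_{r-1}$, so that the left side exceeds $1$. By (8), the indices $i<T_r$ contribute at most $16e\varepsilon\kappa^2<1/2$ to the right side. Therefore $\tau_r\ge1$ and $2\tau_r^2\max_{T_r\le i<T_{r-1}}G_r^i>1/2$. This is the first inequality, and the second follows from (8). □

We can now prove the main lower bound.

**Theorem 1.** *Let $\kappa\ge1$ and $N=\lceil7\kappa^{2/3}\rceil$. The consistent standard instance $\mathcal I_N$ has $m=O(\kappa^{2/3})$ and $n=O(\kappa^{8/3})$. On it, every safeguarded inertial method satisfies*

$$f(x)-f^*\ge\frac{\kappa^{-4/3}}{25600}\qquad\text{for all }x\in\operatorname{conv}\{x^k,y^k:k\le\kappa\}.$$

*In particular, this holds for F-SMART 2 with any non-increasing parameters.*

*Proof.* Pass to the chain and suppose $T_0\le\kappa$. Lemma 4 applies, and $e\varepsilon\le1/(512\kappa^2)$.

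Fix $r$ and take $i$ from Lemma 4. Since $P_{r-1}^i\le e\varepsilon$, the maximum defining $P_r^i$ is attained at a site $j$ with $|j|=r$. By (c) we have $\hat p\le2p$. Hence $p_j^l>1/(64\tau_r^2)$ for some $l<T_{r-1}$, whereas $p_j\le e\varepsilon\le1/(512\tau_r^2)$ at all times before $T_r$.

The cube root of $p_j$ therefore gains at least $\frac18\tau_r^{-2/3}$ within at most $\tau_r$ steps. By Hölder's inequality, this coordinate contributes at least $\tau_r^{-4}/512$ to the sum in Lemma 2.

Different values of $r$ give different coordinates. Using $\sum_r\tau_r\le\kappa$, Jensen's inequality, and Lemmas 2 and 3, we get

$$\frac{N^5}{\kappa^4}\le\sum_{r=1}^N\tau_r^{-4}\le512\cdot6\cdot\frac{32}N<\frac{7^6}N .$$

This contradicts $N\ge7\kappa^{2/3}$.

Thus $T_0>\kappa$, and $p_0\le e\varepsilon$ on the whole convex hull. By Lemma 3, the error on $\mathcal I_N$ exceeds $1/(400N^2)$. Finally, $N\le8\kappa^{2/3}$. □

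*Remark 1.* Suppose that $\beta_j^k\le1$, but that the componentwise test in (c) is replaced by the aggregate test $KL(x^k,y^k)\le\varrho K_k$ of [18], with fixed $\varrho<1$. Then (5) gives $\sum_kK_k\le f(x^0)/(1-\varrho)$. By (6) with $y=t$, Lemma 2 holds with $6/(1-\varrho)$ in place of $6$. Theorem 1 follows with constants depending on $\varrho$.

Lemma 4 does not use the safeguard, and by itself it already rules out the exponent $2$.

**Theorem 2.** *Let $C,c,\alpha>0$. Suppose that an inertial method, safeguarded or not, satisfies $f(y^k)\le C(1+\log n)^ck^{-\alpha}$ for all $1\le k\le\kappa$, all horizons $\kappa$ and all consistent standard instances. Then $\alpha\le8/5$.*

*Proof.* Suppose not. Decreasing $\alpha$ if necessary, assume $8/5<\alpha\le2$. Let $N\to\infty$ and $\kappa=\lfloor N^{5/4}\rfloor$. On the chain, $f(y^k)\le N^{1+o(1)}k^{-\alpha}$. In particular $f(y^\kappa)=o(1/N)$, so $T_0\le\kappa$ by Lemma 3, and Lemma 4 applies.

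Let $1\le r\le N/2$ and $T_r\le i\le\kappa$. Since every $\tau_l\ge1$, we have $i\ge N/2$ and hence $f(y^i)=o(1)$. By (A.1), each of the sums $s=\hat p^i_j+\hat q^i_{j-1}$ and $s=\hat p_j^i+\hat q_j^i$ with $|j|\le N$ satisfies $(1-\sqrt s)^2\le2f(y^i)$. Consequently,

$$G_r^i\le6\sqrt{f(y^i)}\le N^{1/2+o(1)}T_r^{-\alpha/2}.$$

Put $\delta=5\alpha/16-1/2>0$. Lemma 4 and $T_r\le\kappa$ give

$$\tau_r\ge N^{-1/4-o(1)}T_r^{\alpha/4}\ge N^{-1/4-o(1)}\kappa^{\alpha/4-1}T_r\ge N^{-1+\delta/2}\,T_r .$$

Hence $T_0\ge(1+N^{-1+\delta/2})^{\lfloor N/2\rfloor}>\kappa$ for large $N$, a contradiction. □

## 3 Clipped SMART: Attaining the Exponent 4/3

Consider any standard instance, consistent or not. Given a horizon $\kappa$, set

$$\lambda=\big\lceil\log_2\big(n\kappa^2(2+f(x^0))\big)\big\rceil,\qquad w=\Big\lfloor\frac{\kappa^{1/3}}\lambda\Big\rfloor,\qquad M=\Big\lfloor\frac\kappa{2\lambda}\Big\rfloor,$$

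and $\eta=1/w$, $\sigma=4/M$, $\beta=1-2\eta$. Since $f(x^0)\le\log(1/\min_ib_i)$, the data enter $\lambda$ only through a double logarithm. We define **clipped SMART** by

$$y^k=x^k\Big(\frac{x^k}{x^{k-1}}\Big)^\beta,\qquad x^{k+1}=\min\big\{e^\eta x^k,\ \max\{e^{-\sigma}x^k,\ S(y^k)\}\big\}.\tag{9}$$

Each step uses one product with $A$ and one with $A^\top$. For the analysis we continue the iteration beyond $\kappa$.

Throughout this section $\kappa\ge C_0\lambda^3$, where $C_0$ is a large absolute constant. Then

$$w\ge\frac{\kappa^{1/3}}{2\lambda}\ge2,\qquad M\ge\frac\kappa{4\lambda},\qquad\frac wM\le4\kappa^{-2/3},\qquad\sigma\le\eta.\tag{10}$$

Put $\rho^k=\log(x^k/x^{k-1})\in[-\sigma,\eta]^n$. Then $K_k\asymp\sum_jx_j^k(\rho_j^k)^2$ and

$$g^k=\beta\rho^k-\rho^{k+1}-\nu^k.\tag{11}$$

Here $\nu_j^k>0$ only if $\rho_j^{k+1}=\eta$, and $\nu_j^k<0$ only if $\rho_j^{k+1}=-\sigma$.

Iteration (9) is a safeguarded inertial method. Condition (b) is clear. For $\rho=\rho_j^k\ne0$, Cauchy's mean value theorem gives

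$$0\le\beta_j^k=\frac{e^{\beta\rho}-1}{1-e^{-\rho}}\le\beta e^{2\eta}\le1.$$

With the convex function $\psi(s)=e^s-1-s$, we also have

$$KL(x_j^k,y_j^k)=x_j^k\psi(\beta\rho)\le\beta e^\eta x_j^{k-1}\psi(\rho)\le(1-\eta)KL(x_j^{k-1},x_j^k).$$

By (5), $E_k$ is therefore non-increasing, and for every $s\ge0$,

$$\sum_{k\ge s}K_k\le wE_s,\qquad\sum_{k\ge s}D_k\le E_s.\tag{12}$$

The next lemma, proved in the Appendix, says that $Ay^k$ varies little over $w$ steps.

**Lemma 5.** *Let $h^k=\sqrt{Ay^k}$. For all $s\ge0$ and $l\ge1$,*

$$\sum_{k\ge s+w}\|h^{k+l}-h^k\|^2\lesssim\lceil l/w\rceil^2\,wE_s .$$

**Theorem 3.** *There are absolute constants $C_0,C_1$ such that, on every standard instance and for every $\kappa\ge C_0\lambda^3$, the safeguarded inertial method (9) satisfies*

$$f(x^\kappa)-f^*\le C_1\lambda^3\kappa^{-4/3}.$$

*Proof.* Let $x^*$ be a minimizer and $b^*=Ax^*$. Optimality along the ray through $x^*$ gives $f^*=1-\|x^*\|_1$, so both $f^*$ and $\|x^*\|_1$ are at most $1$. By (A.1), $\|x\|_1\le f(x)+2$. Hence $\|x^k\|_1\le2+f(x^0)$ for all $k$, and $\|x^k\|_1\le3+E_s$ for $k\ge s$.

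Fix $s\ge0$ with $s+2M\le\kappa$, and let $W$ be the integer interval $[s+M,s+2M)$. We estimate $E_{s+2M}$ in terms of $E_s$.

*(a) Truncated gradients.* Put $\tilde g^k=A^\top\log(\max\{Ay^k,b^*/e\}/b)\ge g^k$. Then

$$\langle\tilde g^k-g^k,x^*\rangle=\sum_ib_i^*\Big(\log\frac{b_i^*}{(Ay^k)_i}-1\Big)_+\le KL(b^*,Ay^k).\tag{13}$$

For $b_i^*>0$, the map $h\mapsto\log\max\{h^2,b_i^*/e\}$ has Lipschitz constant $2\sqrt{e/b_i^*}$. Jensen's inequality in each column of $A$ thus yields

$$\sum_jx_j^*(\tilde g_j^{k+l}-\tilde g_j^k)^2\le4e\,\|h^{k+l}-h^k\|^2.\tag{14}$$

*(b) Reduction to a sum of gradients.* Inequality (4) with $u=x^*$, together with (13), gives

$$f(x^{k+1})-f^*\le\|y^k\|_1-\|x^{k+1}\|_1-\langle\nu^k,x^{k+1}\rangle-\langle\tilde g^k,x^*\rangle .$$

If $\nu_j^k<0$, then $x_j^k-x_j^{k+1}\ge\sigma x_j^{k+1}$. Hence $-\langle\nu^k,x^{k+1}\rangle\le D_k/\sigma$.

Let $\delta_k=\|x^k\|_1-\|x^{k-1}\|_1$. From $e^{\beta\rho}-1=\beta(1-e^{-\rho})+O(\rho^2)$ we get

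$$\|y^k\|_1-\|x^{k+1}\|_1\le(\delta_k-\delta_{k+1})-2\eta\delta_k+O(K_k).$$

The first two terms telescope. Since $|\delta_k|\lesssim\eta\|x^k\|_1$, their sum over $W$ is $O(\eta(1+E_s))$.

For $k\in W$ we have $E_{s+2M}\le f(x^{k+1})-f^*+K_{k+1}$. Summing over $W$ and using (12),

$$ME_{s+2M}\le\frac{E_s}\sigma+O(wE_s+\eta)-\sum_{k\in W}\langle\tilde g^k,x^*\rangle.\tag{15}$$

*(c) The upper clip is rarely active.* Since $\rho_j^k\ge-\sigma$,

$$\sum_{k=1}^{2\kappa}(\rho_j^k)_+\le\log\frac{x_j^{2\kappa}}{x_j^0}+2\kappa\sigma\le33\lambda .$$

Put $\ell=66\lambda w\le\kappa$ and $I_j=\{0\le k<2\kappa:\rho_j^{k+1}=\eta\}$. Then $|I_j|\le\ell/2$.

The quantity $\rho_j^{k+1}-\beta\rho_j^k$ is non-negative for $k\in I_j$. For the other $k<2\kappa$ it is at least $-\tilde g_j^k$, by (11). Every integer interval $V\subset[0,2\kappa)$ therefore satisfies

$$-\sum_{k\in V\setminus I_j}\tilde g_j^k\le\sum_{k\in V}(\rho_j^{k+1}-\rho_j^k+2\eta\rho_j^k)\le68\eta\lambda.\tag{16}$$

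With $V=W$, this bounds the terms with $k\notin I_j$. For $k\in W\cap I_j$, apply (16) to $V=(k,k+\ell]$. At least half of this interval lies outside $I_j$, so

$$-\tilde g_j^k\le\frac2\ell\Big(68\eta\lambda+\sum_{l=1}^\ell|\tilde g_j^{k+l}-\tilde g_j^k|\Big).$$

Multiply by $x_j^*$ and sum over $j$ and $k\in W\cap I_j$. The total weight is at most $\ell/2$. The Cauchy–Schwarz inequality, (14) and Lemma 5 now give

$$-\sum_{k\in W}\langle\tilde g^k,x^*\rangle\lesssim\eta\lambda+\sqrt\ell\,\max_{l\le\ell}\Big(\sum_{k\in W}\|h^{k+l}-h^k\|^2\Big)^{1/2}\lesssim\frac\lambda w+\lambda^{3/2}w\sqrt{E_s}.\tag{17}$$

*(d) Contraction.* Insert (17) into (15) and divide by $M$. The first term becomes $E_s/4$. The term $O(wE_s/M)$ is at most $E_s/8$ if $C_0$ is large. By Young's inequality, the square-root term is at most $E_s/8+O(\lambda^3w^2/M^2)$. With (10),

$$E_{s+2M}\le\frac{E_s}2+O\Big(\frac\lambda{wM}+\frac{\lambda^3w^2}{M^2}\Big)\le\frac{E_s}2+O(\lambda^3\kappa^{-4/3}).$$

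Apply this $\lambda$ times, starting from $s=0$. The claim follows because $2M\lambda\le\kappa$ and $2^{-\lambda}E_0\le\kappa^{-2}$. □

*Remark 2.* For $\kappa<C_0\lambda^3$, plain SMART belongs to the class and has error at most $(1+\log n)/\kappa\lesssim\lambda^3\kappa^{-4/3}$ by [13, Thm. 2]. The class therefore attains this bound for every horizon.

## 4 F-SMART 1: A Counterexample

The other candidate [13, Eq. (28)] starts from $z^0=x^0$ and reads

$$y^k=(1-\theta_k)x^k+\theta_kz^k,\quad z^{k+1}=z^ke^{-\nabla f(y^k)/\theta_k},\quad x^{k+1}=(1-\theta_k)x^k+\theta_kz^{k+1}.$$

It can raise small coordinates faster than Definition 1 permits, and as a result it can overshoot. Numerical evidence in [5, Sect. 4.5.3] suggests an unbounded worst case for such a scheme when both objective and kernel are arbitrary. We show that this happens for (1) with the entropy kernel.

We assume $\frac1{k+1}\le\theta_k\le\frac2{k+2}$. This covers both $\theta_k=2/(k+2)$ and the recursion $\theta_0=1$, $(1-\theta_{k+1})/\theta_{k+1}^2=1/\theta_k^2$.

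**Proposition 2.** *For such parameters and every sufficiently large $\kappa$, there is a consistent standard instance with $m=2$ and $\log n=O(\log^2\kappa)$ on which F-SMART 1 has $f(x^\kappa)\ge\kappa$.*

*Proof.* Take the columns $(1,0)^\top$ and $(\frac12,\frac12)^\top$, and $b=(1,\frac14)^\top$. The solution is $(\frac34,\frac12)$, and

$$\nabla f(y)=\big(\log(2y_1+y_2)-\log2,\ \ \tfrac12\log(2y_1+y_2)+\tfrac12\log y_2\big).$$

Let $J=\lceil32\log\kappa\rceil$, $\Theta_k=\sum_{i<k}\theta_i^{-1}$ and $1/\varepsilon=\lceil4\cdot2^{\Theta_J}\rceil$. Splitting the second column into $1/\varepsilon$ copies and normalizing gives a standard instance with $\log n=O(J^2)$. Its starting point corresponds to a multiple of $(\varepsilon,1)$. Since $\theta_0=1$ and $S(cy)=S(y)$ for $c>0$, the later iterates do not depend on this multiple, and we take $x^0=(\varepsilon,1)$.

Put $\zeta_k=\varepsilon2^{\Theta_k}$. Then $\frac15\le\zeta_J\le\frac14$, and $\zeta_k\le\frac14\,2^{-(J-k)J/4}$ for $k\le J$. Let $d_k$ be the largest of the numbers $|\log(z_1^i/\zeta_i)|$ and $|\log z_2^i|$ with $i\le k$, so that $d_0=0$. As $y^k$ is a convex combination of $z^0,\dots,z^k$,

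$$e^{-d_k}\le y_2^k\le2y_1^k+y_2^k\le(1+2\zeta_k)e^{d_k}.$$

Hence $d_{k+1}\le(J+1)(d_k+2\zeta_k)$ for $k<J$, and

$$d_J\le\sum_{l\ge1}\big((J+1)2^{-J/4}\big)^l\longrightarrow0 .$$

For large $\kappa$ it follows that $\nabla f(y^J)_1\le\log\frac34+d_J\le-\frac14$, and so $z_1^{J+1}\ge e^{J/8}/6\ge\kappa^4/6$. Finally,

$$x_1^\kappa\ge\theta_Jz_1^{J+1}\prod_{i=J+1}^{\kappa-1}\frac i{i+2}\ge\frac{z_1^{J+1}}{\kappa^2}\ge\frac{\kappa^2}6 .$$

After normalization, the inequality $f(x)\ge\|x\|_1-2$ gives the claim. □

Thus F-SMART 1 with these parameters satisfies no bound $f(x^k)-f^*\le C(1+\log n)^ck^{-\alpha}$ with $\alpha\ge0$. In particular, it loses the guarantee of plain SMART.

## 5 Conclusion and Further Work

Safeguarded momentum improves the exponent $1$ of [13] to $4/3$, up to logarithms, and no further. Neither F-SMART scheme, with its standard parameters, has a uniform $O(k^{-2})$ guarantee, even for noise-free data. The obstruction behind Theorem 1 is the time needed to raise a chain of small coordinates one after another. It is a property of the update form, and we claim no lower bound for general first-order methods.

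Three questions remain open. We have not determined whether F-SMART 2 itself attains $4/3$. We do not know whether dropping the safeguard allows an exponent in $(4/3,8/5]$. Finally, we have not treated the Fermi–Dirac kernel or relaxation parameters other than one.

## Appendix

**Elementary facts on the Kullback-Leibler distance.** Applying $\log u\le u-1$ to $u=\sqrt{t/s}$, $u=s/t$ and $u=et/s$ gives

$$(\sqrt s-\sqrt t)^2\le KL(s,t)\le(s-t)^2/t,\qquad KL(s,t)\ge s-2t.\tag{A.1}$$

These hold for $t>0$ and, by continuity, for all $s\ge0$. For $u\ge0$ and $y>0$, direct expansion shows

$$f(u)=f(y)+\langle\nabla f(y),u-y\rangle+KL(Au,Ay).\tag{A.2}$$

Since $A\ge0$ has unit column sums, the log-sum inequality yields [13, Prop. 2]

$$KL(Au,Ay)\le KL(u,y).\tag{A.3}$$

**Proof of Lemma 3.** Write $R_j^-=p_j+q_{j-1}-a_j^2$ and $R_j^+=p_j+q_j-a_j^2$.

At $x^0$, all $R_j^+$ vanish except $R^+_{2N-2}=N^{-2}-\varepsilon$. Further, $R_j^-=a_{j-1}^2-a_j^2$, except at the first and last site, where it equals $\varepsilon-N^{-2}$ and $4N^{-2}-\varepsilon$. So at most $4N$ residuals are nonzero, and each satisfies $|R_j^\pm|\le4a_j/N$. By (A.1), $f(x^0)\le\frac12\cdot4N\cdot16N^{-2}=32/N$.

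For arbitrary $x\ge0$, telescoping gives $q_{-1}=\sum_{j<0}(R_j^+-R_j^-)$ and $q_0=\sum_{j>0}(R_j^--R_j^+)$. Hence

$$1-p_0=\tfrac12(q_{-1}+q_0-R_0^--R_0^+)\le\|Ax-b\|_1 .$$

By the Cauchy–Schwarz inequality, (A.1) and $\|b\|_1\le4N$,

$$\|Ax-b\|_1\le\|\sqrt{Ax}-\sqrt b\|\,\|\sqrt{Ax}+\sqrt b\|\le f(x)+4\sqrt{Nf(x)}.$$

If $f(x)\le1/(100N)$, the right side is below $1/2$, so $p_0>1/2$. □

**Proof of Lemma 5.** For $t\ge s+2w$ put $t_0=t-2w$ and

$$Q_t=\sum_{k=t_0}^{t-1}\|h^k-\sqrt{Ax^t}\|^2,\qquad\Sigma_t=\sum_{k=t_0}^tK_k .$$

Apply (A.1) and (4) with $u=x^t$. Monotonicity of $E_k$ gives $f(x^t)-f(x^{k+1})\le K_{k+1}$ for $k<t$. Moreover,

$$KL(x^{k+1},y^k)=\sum_jx_j^{k+1}\psi(\beta\rho_j^k-\rho_j^{k+1})\lesssim K_k+K_{k+1}.$$

With (11), we obtain

$$Q_t\le O(\Sigma_t)+\sum_{k=t_0}^{t-1}\big\langle(\rho^k-\rho^{k+1})-2\eta\rho^k-\nu^k,\ x^{k+1}-x^t\big\rangle.\tag{A.4}$$

The vectors $x^{t_0-1},\dots,x^t$ agree componentwise within a factor $e^3$. For $t_0\le i,k\le t$ this implies

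$$|\langle\rho^k,x^i-x^{i-1}\rangle|\lesssim K_k+K_i,\qquad\text{hence}\qquad|\langle\rho^k,x^i-x^t\rangle|\lesssim wK_k+\Sigma_t .$$

We bound the three parts of the sum in (A.4). Summation by parts turns the first into

$$\langle\rho^{t_0},x^{t_0}-x^t\rangle+\sum_{k=t_0}^{t-1}\langle\rho^k,x^{k+1}-x^k\rangle\lesssim wK_{t_0}+\Sigma_t .$$

The second is $\lesssim\eta\sum_k(wK_k+\Sigma_t)\lesssim\Sigma_t$. For the third there are two cases.

- If $\nu_j^k>0$, then $\rho_j^{k+1}=\eta$, and $x_j^t-x_j^{k+1}\le e^2x_j^k\le e^2w\,(x_j^{k+1}-x_j^k)$.
- If $\nu_j^k<0$, then $\rho_j^{k+1}=-\sigma$, and $x_j^{k+1}-x_j^t\le2w\sigma x_j^{k+1}\le2w\,(x_j^k-x_j^{k+1})$.

Thus $\langle\nu^k,x^t-x^{k+1}\rangle\le e^2wD_k$. Altogether,

$$Q_t\lesssim wK_{t_0}+\Sigma_t+w\sum_{k=t_0}^{t-1}D_k,$$

and (12) yields $\sum_{t\ge s+2w}Q_t\lesssim w^2E_s$.

For $l\le w$ and $k\ge s+w$,

$$\|h^{k+l}-h^k\|^2\le\frac2w\sum_{t=k+w+1}^{k+2w}\Big(\|h^k-\sqrt{Ax^t}\|^2+\|h^{k+l}-\sqrt{Ax^t}\|^2\Big).$$

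Both terms in the bracket occur in $Q_t$. The sum over $k$ is therefore at most $\frac4w\sum_tQ_t\lesssim wE_s$. A larger shift $l$ splits into $\lceil l/w\rceil$ shifts of size at most $w$, and the triangle inequality in $\ell_2$ completes the proof. □

## References

1. J. M. Aguirre and D. M. Ostrovskii. Entropy-smooth convex optimization cannot be accelerated. arXiv:2607.27476, 2026.
2. H. H. Bauschke, J. Bolte, and M. Teboulle. A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. *Math. Oper. Res.*, 42(2):330–348, 2017.
3. A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2:183–202, 2009.
4. C. L. Byrne. Iterative image reconstruction algorithms based on cross-entropy minimization. *IEEE Trans. Image Process.*, 2(1):96–103, 1993.
5. R.-A. Dragomir, A. B. Taylor, A. d'Aspremont, and J. Bolte. Optimal complexity and certification of Bregman first-order methods. *Math. Program.*, 194:41–83, 2022.
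6. S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos, and A. Singh. Gradient descent can take exponential time to escape saddle points. In *Proc. NIPS*, 2017.
7. F. Hanzely, P. Richtárik, and L. Xiao. Accelerated Bregman proximal gradient methods for relatively smooth convex optimization. *Comput. Optim. Appl.*, 79(2):405–440, 2021.
8. C. Jin, P. Netrapalli, and M. I. Jordan. Accelerated gradient descent escapes saddle points faster than gradient descent. In *Proc. COLT*, 2018.
9. H. Lu, R. M. Freund, and Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. *SIAM J. Optim.*, 28(1):333–354, 2018.
10. J. Ma and J. Zhang. A lower bound for the heavy-ball method on smooth convex functions. arXiv:2609.08656, 2026.
11. M. C. Mukkamala, P. Ochs, T. Pock, and S. Sabach. Convex-concave backtracking for inertial Bregman proximal gradient algorithms in nonconvex optimization. *SIAM J. Math. Data Sci.*, 2(3):658–682, 2020.
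12. Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
13. S. Petra, C. Schnörr, F. Becker, and F. Lenzen. B-SMART: Bregman-based first-order algorithms for non-negative compressed sensing problems. In *Proc. SSVM*, 2013.
14. M. Raus, Y. Elshiaty, and S. Petra. Accelerated Bregman divergence optimization with SMART: an information geometric point of view. arXiv:2401.05196, 2024.
15. D. Scieur. ABrA-GD: adaptive Bregman accelerated gradient descent for relatively smooth and (strongly-)convex optimization. arXiv:2609.38741, 2026.
16. P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.
17. Y. Yamashita, S. Takahashi, and A. Takeda. Accelerated Bregman proximal gradient methods from dual geometric perspectives. arXiv:2609.34773, 2026.
18. X. Zhang, R. Barrio, M. A. Martínez, H. Jiang, and L. Cheng. Bregman proximal gradient algorithm with extrapolation for a class of nonconvex nonsmooth minimization problems. *IEEE Access*, 7, 2019.
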